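# Order-based Multivariate Regression: $p+1$ Rankings Recover the Latent Responses at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression model of Kharratzadeh and Coates, in which each of $n$ instances reveals only the ordering of $q$ noisy linear responses. We show that for large $q$ the orderings determine the unobserved numerical responses themselves, noise included. This holds although there are $pq$ unknown coefficients and $n$ may be as small as $p+1$. For a known noise law in a class containing the Gaussian, Gumbel (Plackett–Luce) and logistic laws, a polynomial-time estimator recovers the latent matrix with mean squared error $1/q$, up to logarithmic factors. Least squares, the Lasso and classical tests can then be run as if the numbers had been observed. The estimator solves a system of Stein equations, which we prove to be monotone using the self-decomposability of the noise. We also prove three lower bounds: the rate is optimal up to logarithms, $p$ rankings are not enough, and no polynomial rate is possible if the noise law is known only approximately.

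## 1. Problem Setup

Kharratzadeh and Coates [1] introduced the model
$$
Z=XB+E,\qquad y_{ij}=U_i(z_{ij}),\qquad 1\le i\le n,\quad 1\le j\le q. \tag{1}
$$
The predictor matrix $X\in\mathbb R^{n\times p}$ has rows $x_i^T$ and rank $p$. The unknown matrix $B\in\mathbb R^{p\times q}$ has columns $b_j$. We treat both as deterministic. The entries $\epsilon_{ij}$ of $E$ are i.i.d. with mean zero and density $f$, and the links $U_i$ are unknown and strictly increasing. Only the ordering within each row of $Y$ is used. We ask how much of $Z$ survives in these orderings.

The orderings do not change if $Z$ is rescaled or a constant is added to a row. We fix the scale by taking $f$ as known, so that only its shape is an assumption. We normalize $\sum_jb_j=0$, and our target is $Z^\circ$, the matrix $Z$ with its row means removed.

Each response brings $p$ new unknowns, and for fixed $n$ none of them can be estimated consistently. We therefore need equations for $Z$ in which $B$ does not appear. Let $P=X(X^TX)^{-1}X^T$ and $Q=I-P$, and let $h_i=P_{ii}$ be the leverages. Suppose that for some $\sigma\ge0$ and some kernel $K\ge0$,
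$$
\int_t^\infty uf(u)\,du=\sigma^2f(t)+(K*f)(t)\qquad\text{for all }t. \tag{2}
$$
Since $QZ=QE$ and the rows of $E$ are independent,
$$
\mathbb E\big[(QZ)_{ij}\mathbf 1(z_{ij}>t)\big]=Q_{ii}\big[\sigma^2f(t-x_i^Tb_j)+\mathbb E K(t-z_{ij})\big].
$$
We sum over $j$, drop the expectations, and average $t$ over the gap between two consecutive entries of row $i$. The summed density is replaced by the reciprocal of the gap.

To write the resulting equations, let $w\in\mathbb R^q$ be increasing with spacings $d_k=w_{k+1}-w_k$, and put
$$
\kappa_k(w)=\frac{\sigma^2}{d_k}+\frac1{d_k}\int_{w_k}^{w_{k+1}}\sum_{l=1}^qK(t-w_l)\,dt\quad(1\le k<q),\qquad \kappa_0=\kappa_q=0 .
$$
The subscript $i(k)$ denotes the position of the $k$-th smallest entry in row $i$ of $Y$. For a positive array $d=(d_{ik})$, let $W(d)$ be the matrix whose rows are centered, are ordered like those of $Y$, and have spacings $d_{ik}$. Let $w_i$ be its sorted $i$-th row. Define
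$$
A_{ik}(d)=\sum_{l>k}\big(QW(d)\big)_{i(l)}-Q_{ii}\,\kappa_k(w_i). \tag{3}
$$

We solve $A(d)=0$ subject to bounds on the spacings. Choose an integer $L$, typically $\lceil\log nq\rceil$, and set
$$
N=q+2L+1,\qquad m_k=L+\min(k,q-k),\qquad \mathcal S=\Big\{d:\ \frac1{N\sup f}\le d_{ik}\le\frac L{m_k}\Big\}.
$$
The estimator is $\widehat Z=W(\widehat d)$, where $\widehat d\in\mathcal S$ solves the variational inequality
$$
\langle A(\widehat d),\,d-\widehat d\rangle\ge0\qquad\text{for all }d\in\mathcal S. \tag{4}
$$
For Gaussian noise $K=0$, and (4) is the optimality condition of the convex program
$$
\min_{d\in\mathcal S}\ \frac12\|QW(d)\|_F^2-\sigma^2\sum_i(1-h_i)\sum_k\log d_{ik}. \tag{5}
$$

## 2. Motivating Examples and Related Work

### 2.1 Learning from orderings

When subjects rate items on private scales, it is natural to keep only their rankings. The estimator of [1] maximizes Kendall's correlation within rows, adapting an idea of Han [2]. It is shown there to be consistent, with squared error $o_p(n^{-1/2})$. Yan and Yoo [3] obtain the rate $n^{-1/3}$ for a closely related maximum score estimator. These results allow unknown noise, fix $p$ and $q$, and let $n$ grow. Shah et al. [4] compare minimax risks for ordinal and numerical measurements of a single score vector. Our question is whether the numerical data set itself can be rebuilt, possibly from a few subjects who rank many items.

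### 2.2 Learning from non-linear measurements

Model (1) also describes $n$ assays of $q$ genes, each assay having its own response curve. Quantile normalization [5] gives all rows the same distribution, so it cannot recover $Z^\circ$ when the centered rows have different distributions. Variance-stabilizing normalization [6] uses parametric links.

Lyu and Fu [7] remove unknown links from a noiseless mixture with unknown $X$, using the null space of $X^T$. They bound the mean squared curvature of the remaining distortion at order $q^{-1/4}$. The closest work with noise is that of Freyberger [8]. He identifies short panel models with unknown links, loadings and noise, using $n\ge2p+1$ and completeness conditions, and proposes a sieve likelihood estimator.

One special case is classical. With $p=1$, $x_1=x_2$, Gumbel noise and random $b_j$, two rows of (1) have an Archimedean copula, and Genest and Rivest [9] estimate its generator from ranks. We know of no earlier recovery of $Z^\circ$ at a near-parametric rate for general designs with $n$ fixed, even for Gaussian noise.

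### 2.3 Rank likelihood and monotone regression

For one long ranking with a fixed number of unknown coefficients, inference can be based on the rank likelihood [10, 11]. Here the coefficients are incidental parameters in the sense of Neyman and Scott [12].

Several ingredients of our method are old. The first term of (5) is Kruskal's monotone regression criterion [13]. The second is a Box–Cox Jacobian [14] written as a product of spacings [15], with the weights that occur in the entropy inequality of Zamir and Feder [16]. With no predictors and Gaussian noise, $A(d)=0$ is the recursion studied by McKeague and Levin [17]. Identity (2) is Stein's identity for infinitely divisible laws [18]. Juditsky and Nemirovski [19] use monotone variational inequalities to fit generalized linear models. The main new step here is the monotonicity of (3).

## 3. Summary of Results

Section 4 states our conditions and proves that $A$ is strongly monotone. Section 5 proves the main result, Theorem 1:
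$$
\frac1{nq}\|\widehat Z-Z^\circ\|_F^2\le\frac{CL^c}{q}
$$
with high probability, together with a bound for every entry. For a fixed design and bounded coefficients, it suffices that all leverages be below one. This holds for $n=p+1$ whenever every $p$ rows of $X$ are linearly independent. Corollary 1 transfers standard regression procedures from $Z$ to $\widehat Z$. Section 6 shows that the rate is optimal up to logarithms, and that neither the leverage condition nor knowledge of the noise law can be dropped. Section 7 computes the estimator in polynomial time.

## 4. Strong Monotonicity

Let $\rho_i(t)=q^{-1}\sum_jf(t-x_i^Tb_j)$ be the average density in row $i$, with distribution function $F_i$. We use four conditions.

* **(C1)** $f$ is positive, log-concave and continuously differentiable, and $|f'|\le C_0f\log(C_0/f)$ for some $C_0>\sup f$.
* **(C2)** Identity (2) holds with an integrable $K\ge0$ that is convex and twice continuously differentiable on each open half-line, and $K(u)\le C_0\log(2+1/|u|)$. Either $\sigma>0$, or $u^2K''(u)\ge1/C_0$ on $(0,2]$.
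* **(C3)** $\max(2,\log nq)\le L\le q$, and $h_i\le1-1/L$ for all $i$.
* **(C4)** $|x_i^Tb_j|\le L$ and $\min(F_i,1-F_i)\le L\rho_i$ for all $i,j$.

Conditions (C1) and (C2) hold for the following laws.

| Noise | $\sigma$ | $K(u)$ |
|---|---|---|
| Standard Gaussian | $1$ | $0$ |
| Centered Gumbel | $0$ | $-\log(1-e^{-u})\,\mathbf 1(u>0)$ |
| Logistic | $0$ | $-\log(1-e^{-\lvert u\rvert})$ |

Indeed, if $M$ is the moment generating function, (2) says that $(\log M)'(s)/s=\sigma^2+\int e^{su}K(u)\,du$. For the centered Gumbel law the left side is $\sum_{j\ge1}1/(j(j-s))$, so $K(u)=\sum_je^{-ju}/j$ for $u>0$. Kernels add under convolution, and a logistic variable is a difference of two independent Gumbel variables. The remaining requirements are immediate.

More generally, an infinitely divisible law with finite variance and Lévy measure $\nu$ has $K(u)=\int_u^\infty y\,\nu(dy)$ for $u>0$, and similarly for $u<0$. Convexity of $K$ on the half-lines is then Lévy's criterion for self-decomposability [20, Section 15].

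The second part of (C4) excludes groups of items so far apart that the noise never mixes them. If $|x_i^Tb_j|\le R$, it holds once $L$ exceeds a constant depending on $R$ and $f$. For $|t|\ge R$ this follows from the monotone hazard rates of a log-concave law, and for $|t|\le R$ from the positivity of $f$. Nothing else is assumed about $B$. In particular, it may have rank one or be zero.

We write $a\lesssim b$ if $a\le CL^cb$, where $c$ is absolute and $C$ depends only on $f$. For $v\in\mathbb R^q$ define
$$
\mathcal E(v)=\sum_{\substack{l<k\\ k-l\le m_l/L}}m_l\,\frac{(v_k-v_l)^2}{(k-l)^2}.
$$
Since $m_l\ge L$, all adjacent pairs occur in this sum. For any pair that occurs,
$$
m_l/2\le m_j\le3m_l/2\qquad(l\le j\le k). \tag{6}
$$

**Lemma 1 (Monotonicity).** *Assume (C2) and $L\ge2$. Let $w,\tilde w$ be increasing vectors with positive spacings $d,\tilde d$. Then*
$$
D(w,\tilde w):=\sum_{k=1}^{q-1}\big(\kappa_k(\tilde w)-\kappa_k(w)\big)(d_k-\tilde d_k)\ge0 .
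$$
*If also $d_k\le L/m_k$ and $\theta/m_k\le\tilde d_k\le L/m_k$ for all $k$, with $0<\theta\le1$, then $D(w,\tilde w)\gtrsim\theta\,\mathcal E(w-\tilde w)$.*

*Proof.* Interpolate $w$, $\tilde w$ and $v=w-\tilde w$ linearly on $[1,q]$. For each $l$ put $a(s)=w(s)-w_l$ and $\tilde a(s)=\tilde w(s)-\tilde w_l$. Then
$$
D=\sigma^2\sum_k\frac{(d_k-\tilde d_k)^2}{d_k\tilde d_k}+\sum_l\int_1^q\big(K(\tilde a)-K(a)\big)(a'-\tilde a')\,ds. \tag{7}
$$
The integrand has no fixed sign. For $s>l$, however, both $a$ and $\tilde a$ are positive, and differentiation verifies the identity
$$
\big(K(\tilde a)-K(a)\big)(a'-\tilde a')=\big[K(a)-K(\tilde a)-K'(\tilde a)(a-\tilde a)\big]\tilde a'+\frac{d}{ds}\int_{\tilde a}^{a}\big(K(\tilde a)-K(y)\big)\,dy. \tag{8}
$$
The bracket is nonnegative by convexity. A nonnegative convex integrable function on $(0,\infty)$ is nonincreasing, so the last integral is nonnegative whichever of $a,\tilde a$ is larger. That integral tends to zero as $s\downarrow l$, by the logarithmic bound on $K$. Hence the integral of (8) over $[l,q]$ is at least the integral of its first term on the right. The range $s<l$ is treated in the same way with $K(-\cdot)$. This proves $D\ge0$.

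For the second claim, suppose first that $u^2K''(u)\ge1/C_0$ on $(0,2]$. Take a pair $(l,k)$ occurring in $\mathcal E$ and $s\in[k-1,k]$. By (6),
$$
\max(a,\tilde a)\le2L(k-l)/m_l\le2,\qquad \tilde a'\ge\theta/(2m_l).
$$
By Taylor's theorem, the first term on the right of (8) is therefore
$$
\gtrsim\theta\,m_l\,\frac{(v(s)-v_l)^2}{(k-l)^2}.
$$
Since $v$ is linear on $[k-1,k]$, we have $\int_{k-1}^k(v(s)-v_l)^2ds\ge(v_k-v_l)^2/4$. Summing over the pairs gives the claim.

If instead $\sigma>0$, then (7) gives $D\gtrsim\sum_jm_j^2(v_{j+1}-v_j)^2$. By Cauchy–Schwarz,
$$
\mathcal E(v)\le\sum_{(l,k)}\frac{m_l}{k-l}\sum_{l\le j<k}(v_{j+1}-v_j)^2\le2\sum_jm_j^2(v_{j+1}-v_j)^2 .
$$
In the last step, at most $r$ pairs of length $r$ straddle a given $j$, and each has $m_l\le2m_j$ and $r\le m_j$. ∎

If two vectors $r,v$ have $\sum_kr_k=0$, summation by parts gives $\langle r,v\rangle=\sum_k(v_{k+1}-v_k)\sum_{l>k}r_l$. The rows of $QW(d)$ are centered, so
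$$
\langle A(d)-A(\tilde d),\,d-\tilde d\rangle=\big\|Q\big(W(d)-W(\tilde d)\big)\big\|_F^2+\sum_iQ_{ii}D(w_i,\tilde w_i).
$$
On $\mathcal S$, Lemma 1 applies with $\theta\gtrsim1/q$. Keeping only adjacent pairs in $\mathcal E$ and using (C3), we get
$$
\langle A(d)-A(\tilde d),\,d-\tilde d\rangle\gtrsim q^{-1}\|d-\tilde d\|^2\qquad(d,\tilde d\in\mathcal S). \tag{9}
$$
As Section 7 shows, it follows that (4) has exactly one solution for every set of orderings.

## 5. Rate of Convergence

The proof has three steps. Lemma 2 shows that $\mathcal E$ controls inner products with vectors whose partial sums behave like those of white noise. Lemma 3 shows that a vector of population quantiles nearly solves the equations. Theorem 1 combines these facts with Lemma 1. Put
$$
\|\xi\|_*=\max_I\,|I|^{-1/2}\Big|\sum_{k\in I}\xi_k\Big|,
$$
where $I$ ranges over the intervals of $\{1,\dots,q\}$. Note that $\|\xi\|_*\le\|\xi\|$.

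**Lemma 2 (Duality).** *Assume (C3). If $\sum_kv_k=0$, then for all $\xi$ and $k$,*
$$
|\langle\xi,v\rangle|\lesssim\|\xi\|_*\sqrt{\mathcal E(v)},\qquad v_k^2\lesssim\mathcal E(v)/m_k,\qquad\|v\|^2\lesssim\mathcal E(v).
$$

*Proof.* Call an interval *short* if all its pairs occur in $\mathcal E=\mathcal E(v)$. Let $\mathcal E_I$ be the contribution of the pairs in $I$, and let $\bar v_I$ be the mean of $v$ on $I$. For short $I$ and $I'\subset I$,
$$
(\bar v_{I'}-\bar v_I)^2\le\frac1{|I'||I|}\sum_{l<k\text{ in }I}(v_k-v_l)^2\le\frac{|I|}{|I'|}\,\frac{\mathcal E_I}{\min_Im}. \tag{10}
$$

Cut $\{1,\dots,q\}$ into consecutive blocks, giving the block that starts at $l$ the size $\lceil x\rceil$, where $x=m_l/(8L)$. The union of this block and the next is short. Indeed, if $x<1/2$, both are singletons. Otherwise the union has diameter at most $5x$, while $m_j/L\ge8x-5x/2$ on it. By (6), adjacent blocks have comparable sizes, and the number of blocks is at most $12L\sum_k1/m_k\lesssim1$. If $J$ ends at $k$ and $J'$ is the next block, (10) gives
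$$
|\bar v_J-\bar v_{J'}|\lesssim\sqrt{\mathcal E/m_k}. \tag{11}
$$

Bisect each block repeatedly, as evenly as possible, down to singletons. This takes $\lesssim1$ generations, and
$$
v=\sum_J\bar v_J\mathbf 1_J+\sum_{I'}(\bar v_{I'}-\bar v_I)\mathbf 1_{I'},
$$
where $I$ is the parent of $I'$. Within a block $J$ we have $|I|\le3|I'|$ and $|J|\lesssim\min_Jm$. By (10) and Cauchy–Schwarz, one generation of one block contributes to $|\langle\xi,v\rangle|$ an amount
$$
\lesssim\|\xi\|_*\sum_{I'}\sqrt{|I'|\,\mathcal E_I/|J|}\le\|\xi\|_*\sqrt{2\mathcal E}.
$$

Since $v$ is centered, we may assume from the outset that $\xi$ is centered, which at most doubles $\|\xi\|_*$. Then $|\sum_{l>k}\xi_l|\le\|\xi\|_*\sqrt{m_k}$. Summation by parts and (11) bound the contribution of the block means by $\lesssim\|\xi\|_*\sqrt{\mathcal E}$. This proves the first inequality.

For the second, go from $\{k\}$ up to its block, and then block by block to the central block $J_0$. There are $\lesssim1$ steps, and $m\gtrsim m_k$ along the way. So (10) and (11) give $|v_k-\bar v_{J_0}|\lesssim\sqrt{\mathcal E/m_k}$. Averaging over $k$ gives $|\bar v_{J_0}|\lesssim\sqrt{\mathcal E/q}$, and $m_k\le2q$. The third inequality follows by summing the second. ∎

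Define
$$
\tau_{ik}=F_i^{-1}\Big(\frac{k+L}N\Big),\qquad \xi_{ik}=(QE)_{i(k)}-Q_{ii}\big(\kappa_{k-1}(\tau_i)-\kappa_k(\tau_i)\big).
$$

**Lemma 3 (Convergence).** *Assume (C1)–(C4). The spacings $\bar d_{ik}=\tau_{i,k+1}-\tau_{ik}$ form a point of $\mathcal S$, and $\bar d_{ik}\gtrsim1/m_k$. With probability at least $1-(nq)^{-2}$, for all $i$ and $k$,*
$$
|z_{i(k)}-\tau_{ik}|\lesssim m_k^{-1/2},\qquad\|\xi_i\|_*\lesssim1 .
$$

The proof is in the Appendix.

**Theorem 1.** *Assume (C1)–(C4). With probability at least $1-(nq)^{-2}$,*
$$
\frac1{nq}\|\widehat Z-Z^\circ\|_F^2\le\frac{CL^c}q,\qquad\big(\widehat z_{i(k)}-z^\circ_{i(k)}\big)^2\le CL^c\,\frac{1+nh_i}{m_k}\quad\text{for all }i,k .
$$
*Here $c$ is absolute and $C$ depends only on $f$.*

*Proof.* Work on the event of Lemma 3. Let $\Theta$ be the matrix with $\Theta_{i(k)}=\tau_{ik}$. Each row of $\Theta-Z$ has norm $\lesssim1$. Put
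$$
V=\widehat Z-W(\bar d),\qquad\Delta=V+\Theta-Z .
$$
Let $v_i$ be row $V_i$ listed in rank order, let $\widehat w_i$ be the sorted $i$-th row of $\widehat Z$, and write $\mathcal E_i=\mathcal E(v_i)$.

Apply (4) with the point $d$ obtained from $\widehat d$ by replacing its $i$-th row with $\bar d_i$. Summation by parts gives
$$
\langle(Q\widehat Z)_i,V_i\rangle\le Q_{ii}\sum_k\kappa_k(\widehat w_i)(v_{i,k+1}-v_{ik}).
$$
The matrix $Q\widehat Z$ differs from $Q\Delta+QE$ by a matrix with constant rows, and $V_i$ is centered. By the definitions of $D$ and $\xi_i$, the inequality becomes
$$
\langle(Q\Delta)_i,V_i\rangle+Q_{ii}D(\widehat w_i,\tau_i)\le-\langle\xi_i,v_i\rangle. \tag{12}
$$
Lemmas 1–3 and (C3) give $Q_{ii}D(\widehat w_i,\tau_i)\gtrsim\mathcal E_i$ and $|\langle\xi_i,v_i\rangle|\lesssim\sqrt{\mathcal E_i}$.

Since $Q$ is an orthogonal projection,
$$
\langle Q\Delta,V\rangle=\|QV\|_F^2+\langle\Theta-Z,QV\rangle\ge-\tfrac14\|\Theta-Z\|_F^2 .
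$$
Summing (12) over $i$ therefore gives $\sum_i\mathcal E_i\lesssim n+\sqrt{n\sum_i\mathcal E_i}$, so $\sum_i\mathcal E_i\lesssim n$. Lemma 2 yields $\|V\|_F^2\lesssim n$, and hence $\|\Delta\|_F^2\lesssim n$. The first bound follows because $\widehat Z-Z^\circ=\Delta^\circ$.

For the second bound, write $(Q\Delta)_i=V_i+(\Theta-Z)_i-(P\Delta)_i$ and note that $\|(P\Delta)_i\|\le\sqrt{h_i}\,\|\Delta\|_F$. Then (12) and $\|V_i\|\lesssim\sqrt{\mathcal E_i}$ give
$$
\mathcal E_i\lesssim\big(1+\sqrt{nh_i}\big)\sqrt{\mathcal E_i}.
$$
By Lemma 2, $v_{ik}^2\lesssim(1+nh_i)/m_k$. Finally, $\widehat Z-Z^\circ=V+(\Theta-Z)^\circ$. Lemma 3 bounds the entries of $\Theta-Z$ and shows that its row means are $\lesssim q^{-1/2}$. ∎

**Corollary 1.** *Assume (C1)–(C4).*

1. *Let $\widehat B(Z)$ minimize $\|Z-XB\|_F^2$ plus any fixed finite convex penalty, such as the Lasso, ridge or nuclear-norm penalty. On the event of Theorem 1,*
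$$\|X\widehat B(\widehat Z)-X\widehat B(Z^\circ)\|_F^2\le CL^cn .$$
2. *If $q\to\infty$ and $nL^c=o(pq)$, least squares applied to $\widehat Z$ has the same leading error as least squares applied to $Z$:*
$$\|X(\widehat B-B)\|_F^2=(1+o_p(1))\,pq\operatorname{Var}(\epsilon_{11}).$$
3. *Let $X$ be fixed, the $b_j$ uniformly bounded, and $L=\lceil\log nq\rceil$. For each $j$, column $j$ of $\widehat Z$ equals $Xb_j+\epsilon_{\cdot j}+O_p(q^{-1/2}\log^cq)$. For Gaussian noise, the usual $t$ statistic for a coordinate of $b_j$, computed from $\widehat Z$, converges in law to Student's $t_{n-p}$.*

*Proof.* The fitted values in part 1 are a proximal map of the data, and proximal maps are 1-Lipschitz.

For part 2, $X(\widehat B-B)=PE^\circ+P(\widehat Z-Z^\circ)$. Chebyshev's inequality gives $\|PE^\circ\|_F^2=(1+o_p(1))\,pq\operatorname{Var}(\epsilon_{11})$, and the other term is negligible.

For part 3, $z_{ij}$ is bounded in probability, and every other entry of its row falls on either side of a fixed bounded interval with probability bounded below. So the rank $k$ of $z_{ij}$ satisfies $q/m_k=O_p(1)$. Apply the entrywise bound, the fact that the row means of $Z$ are $O_p(q^{-1/2})$, and the continuous mapping theorem. ∎

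## 6. Lower Bounds

In this section an estimator is any function of $X$ and the orderings.

### 6.1 The rate and the number of rankings

**Theorem 2.** *Assume (C1).*

1. *If $B=0$, every estimator has $\mathbb E\|\widehat Z-Z^\circ\|_F^2\ge c_fn$ for all large $q$, where $c_f>0$ depends only on $f$.*
2. *Fix $X$ with some $h_i=1$, as happens whenever $n=p$. Then no estimator has $q^{-1}\|\widehat Z-Z^\circ\|_F^2\to0$ in probability uniformly over those $B$ for which all entries of $XB$ lie in $[-1,1]$.*

*Proof.* If $B=0$, the orderings are independent of the sorted rows. The risk is thus at least $n\sum_k\operatorname{Var}(\epsilon_{(k)}-\bar\epsilon)$, where $\epsilon_{(k)}$ and $\bar\epsilon$ are the order statistics and mean of $q$ draws from $f$. Let $t_u$ be the $u$-quantile of $f$. By the Bahadur representation, $\sqrt q(\epsilon_{(\lceil uq\rceil)}-\bar\epsilon-t_u)$ is asymptotically normal with variance
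$$
\operatorname{Var}\big(\mathbf 1(\epsilon>t_u)/f(t_u)-\epsilon\big)>0 .
$$
Variance is lower semicontinuous under weak convergence, so Fatou's lemma in $u$ proves part 1.

If $h_i=1$, then $X\beta$ is the $i$-th unit vector for some $\beta$. Compare $B=0$ with $b_j=\pm\beta$, the signs being balanced and randomly permuted, with one zero if $q$ is odd. In both cases the orderings are independent uniform permutations, so the two models can be coupled to give the same data. But $q^{-1}\|Z_i^\circ\|^2$ tends to $\operatorname{Var}\epsilon$ in the first and to $\operatorname{Var}\epsilon+1$ in the second. ∎

### 6.2 Unknown noise

We now show that a small, smooth uncertainty about $f$ destroys every polynomial rate. Fix $n$ and take $p=1$. Suppose the design vector $x\in\mathbb R^n$ satisfies $|k^Tx|\ge c_x\|k\|^{-n}$ for some $c_x>0$ and all nonzero $k\in\mathbb Z^n$. Almost every $x$ has this property.

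Let $f$ be the logistic density and $\pi$ a smooth density with compact support. Let $\mathcal P(r,\varepsilon)$ consist of the models in which the $b_j$ are i.i.d. with density $\pi e^{g_1}$ and the noise has density $fe^{g_2}$, where $g_1,g_2$ and their first $r$ derivatives are bounded by $\varepsilon$. To remove location and scale from the question, we measure error by the angle $\angle(\widehat Z_1,Z_1)$ between the centered first rows.

**Theorem 3.** *For every integer $r\ge1$ and all $\varepsilon,\alpha>0$,*
$$
\liminf_{q\to\infty}\ \inf_{\widehat Z}\ \sup_{\mathcal P(r,\varepsilon)}\ \mathbb P\big(\angle(\widehat Z_1,Z_1)\ge q^{-\alpha}\big)\ge\tfrac12 .
$$

*Proof.* We put matching oscillations into $\pi$ and $f$, so that together they imitate a change of link. For small $\delta>0$ let $\eta=\delta^{r+1}$ and
$$
T(z)=z+\eta^2\delta\sin(z/\delta),\qquad\Psi(u,\theta)=f(u+\eta^2\delta\sin\theta)(1+\eta^2\cos\theta).
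$$
The map $T$ is strictly increasing. If $Z$ follows the model $(\pi,f)$, each column of $T^{-1}(Z)$ has density
$$
p_T(z)=\int\pi(b)\prod_i\Psi(z_i-x_ib,\,z_i/\delta)\,db .
$$

*The second model.* The function $f'/f=-\tanh(u/2)$ is bounded on $|\operatorname{Im}u|\le2$. Hence $\Psi/f-1$ is holomorphic and $O(\eta^2)$ on $|\operatorname{Im}u|,|\operatorname{Im}\theta|\le1$. By Cauchy's estimates, its Fourier coefficients in $\theta$ satisfy $|c_k^{(j)}(u)|\le C_j\eta^2e^{-|k|}$ for real $u$.

Let $\omega(\theta)=\sum_k\omega_ke^{\mathrm ik\theta}$, with $\omega_0=1$ and $\omega_k=\eta2^{-|k|}$ for $k\ne0$. Define
$$
\psi(u,\theta)=f(u)\Big(1+\sum_k\frac{c_k(u)}{\omega_k}e^{\mathrm ik\theta}\Big).
$$
The real functions $\omega-1$ and $\psi/f-1$ are $O(\eta)$, as is each of their derivatives. By construction, the average of $\psi(u,\theta-\varphi)\omega(\varphi)$ over a period in $\varphi$ is $\Psi(u,\theta)$. Take
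$$
\tilde\pi(b)\propto\pi(b)\prod_i\omega(x_ib/\delta),\qquad\tilde f(u)\propto\psi(u,u/\delta).
$$
The corresponding $g_1,g_2$ and their first $r$ derivatives are $O(\eta\delta^{-r})=O(\delta)$. So this model lies in $\mathcal P(r,\varepsilon)$ for small $\delta$.

*The orderings are indistinguishable.* Up to normalization, a column in the second model has density $\int H(z,b,xb/\delta)\,db$, where
$$
H(z,b,\varphi)=\pi(b)\prod_i\omega(\varphi_i)\,\psi(z_i-x_ib,\,z_i/\delta-\varphi_i).
$$
This function has compact support in $b$. Each of its derivatives in $(b,\varphi)$ is at most a constant times $\prod_if(z_i)$, uniformly in $\delta$. Expand it as $\sum_kH_k(z,b)e^{\mathrm ik^T\varphi}$. The term $k=0$ integrates to $p_T(z)$.

For $k\ne0$ and any integer $M\ge1$, integrate by parts $M$ times in $b$ and use the smoothness in $\varphi$:
$$
\Big|\int H_k(z,b)e^{\mathrm ik^Txb/\delta}db\Big|\le C_M\Big(\frac\delta{|k^Tx|}\Big)^M\|k\|^{-nM-n-1}\prod_if(z_i).
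$$
By the assumption on $x$, these terms sum to $O(\delta^M)\prod_if(z_i)$. The normalized density is thus within $O(\delta^M)$ of $p_T$ in $L^1$. Choose $\delta=q^{-2/M}$. A matrix $\tilde Z$ from the second model can then be coupled to equal $T^{-1}(Z)$ with probability $1-O(1/q)$. On that event the orderings agree.

*The targets are separated.* On the same event,
$$
z_{1j}-\tilde z_{1j}=\eta^2\delta\big(\sin(z_{1j}/\delta)+O(\eta^2)\big).
$$
By the Riemann–Lebesgue lemma and Chebyshev's inequality, the vector $(\sin(z_{1j}/\delta))_j$ has mean square tending to $1/2$. It is also asymptotically orthogonal to the constants and to $Z_1$. Hence, with probability tending to one, $\angle(Z_1,\tilde Z_1)$ is at least a constant times
$$
\eta^2\delta=q^{-2(2r+3)/M}.
$$
For $M$ large this bound eventually exceeds $2q^{-\alpha}$. The triangle inequality for angles completes the proof. ∎

## 7. Optimization Algorithm

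Since $\mathcal S$ is a box, projection onto it clips each coordinate. We use the standard projection method for variational inequalities [21].

**Algorithm 1 (for solving (4)).**

1. Sort each row of $Y$, and choose any $d\in\mathcal S$.
2. Repeat $d\leftarrow\operatorname{clip}_{\mathcal S}\big(d-\gamma A(d)\big)$.
3. Return $W(d)$.

Each step requires arithmetic and evaluations of a primitive of $K$. For Gumbel and logistic noise this primitive is a dilogarithm.

**Theorem 4.** *Under (C1)–(C4), problem (4) has a unique solution. For a suitable $\gamma$ depending only on $f,n,q,L$, Algorithm 1 comes within distance $\varepsilon\le1/2$ of it in $\operatorname{poly}(n,q)\log(1/\varepsilon)$ steps, from any starting point.*

*Proof.* The box is nonempty by Lemma 3. By (9), $A$ is strongly monotone on it, with a constant $\lambda\gtrsim1/q$.

To bound the derivatives of $A$, write
$$
\kappa_k(w)=\frac{\sigma^2}{d_k}+\sum_l\int_k^{k+1}K\big(w(s)-w_l\big)\,ds .
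$$
The argument $a=w(s)-w_l$ is a linear combination of spacings with coefficients of one sign, so $|\partial a/\partial d_j|\le|a|/d_j$. Convexity gives $|aK'(a)|\le2K(a/2)$. On $\mathcal S$ we have $1/d_j\lesssim q$ and $\int_k^{k+1}K(a/2)\,ds\lesssim1$. Thus all partial derivatives of $\kappa_k$ are $\lesssim q^2$. Those of the first term in (3) are at most $q$. So $A$ has a Lipschitz constant $\Lambda\lesssim nq^3$.

With $\gamma=\lambda/\Lambda^2$, the update is a contraction with factor $(1-\lambda^2/\Lambda^2)^{1/2}$. Its fixed points are exactly the solutions of (4), and Banach's theorem finishes the proof. ∎

## 8. Conclusions

For the standard random utility noise laws, long rankings retain almost all of the numerical information in a multivariate regression. One more ranking than there are predictors is necessary, and for designs in general position it suffices to rebuild the latent responses at the parametric rate, up to logarithms.

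Our guarantee assumes that the shape of the noise is known, which [1] does not. Theorem 3 shows that for fixed $n$ a polynomial rate can fail without this knowledge. We have not optimized the power of the logarithm or the running time. Ties, heavy-tailed noise and sparse models with $p\ge n$ are not covered.

## Appendix. Proof of Lemma 3

Fix a row and drop the index $i$ from $F,\rho,\tau,z,\epsilon$. Write $\mu_j=x_i^Tb_j$. For $-L<s<q+L+1$, let
$$
\tau(s)=F^{-1}\big((s+L)/N\big),\qquad m(s)=L+\min(s,q+1-s).
$$
Then $m(s)$ is the value of $N\min(F,1-F)$ at $\tau(s)$, and $m_k\le m(s)\le m_k+1$ on $[k,k+1]$.

**Step 1: regularity.** Let $\mathcal T=\{t:\min(F(t),1-F(t))\ge e^{-10L}\}$. It contains every $\tau_k$. By (C4), both tails of $F$ decay at exponential rate at least $1/L$, so $\mathcal T$ has length at most $20L^2$. The median of $F$ is within $L$ of that of $f$. Hence $|t|\lesssim1$ on $\mathcal T$.

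By (C1) and Jensen's inequality,
$$
|\rho'(t)|\le\frac1q\sum_j|f'(t-\mu_j)|\le C_0\,\rho(t)\log\frac{C_0}{\rho(t)}. \tag{13}
$$
Thus $\log\log(C_0/\rho)$ is $C_0$-Lipschitz. On $\mathcal T$ we have $\rho\ge e^{-10L}/L$, so $|\rho'|/\rho\lesssim1$ within distance one of $\mathcal T$. Integrating $\rho$ on either side of a point gives $\min(F,1-F)\gtrsim\rho$ on $\mathcal T$.

Since $\tau'(s)=1/(N\rho(\tau(s)))$, for $s\in[k,k+1]$ we obtain
$$
\frac1{N\sup f}\le\tau'(s)\le\frac L{m_k},\qquad\tau'(s)\gtrsim\frac1{m_k}.
$$
This proves the claims about $\bar d$.

Define
$$
\bar\mu(t)=\frac{\sum_j\mu_jf(t-\mu_j)}{\sum_jf(t-\mu_j)},\qquad g(t)=t-\bar\mu(t).
$$
Then $|\bar\mu|\le L$ everywhere, and (13) gives $|g|,|g'|\lesssim1$ on $\mathcal T$.

**Step 2: the population equations.** We claim that
$$
\Big|\kappa_k(\tau)-\sum_{l>k}g(\tau_l)\Big|\lesssim1\qquad(0\le k\le q). \tag{14}
$$
Shifting (2) by $\mu_j$ and averaging over $j$ gives
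$$
N\int_t^\infty g\rho=N\sigma^2\rho(t)+N(K*\rho)(t). \tag{15}
$$
The substitution $z=\tau(s)$ turns $N\rho(z)\,dz$ into $ds$. On $[1,q]$, the function $g\circ\tau$ has supremum norm and total variation $\lesssim1$. Outside $[\tau_1,\tau_q]$, the measure $N\rho$ has mass $2L+2$ and exponential tails, so the integral of $N|g|\rho$ there is $\lesssim1$. For $t\in[\tau_k,\tau_{k+1}]$, the left side of (15) is therefore within $\lesssim1$ of $\sum_{l>k}g(\tau_l)$. The same comparison and $\int g\rho=0$ prove (14) for $k=0$. The case $k=q$ is trivial.

For $1\le k<q$, average the right side of (15) over $t\in[\tau_k,\tau_{k+1}]$. The result is
$$
\frac{\sigma^2}{\bar d_k}+\int_{-L}^{q+L+1}\tilde K(\tau(s))\,ds,\qquad\tilde K(z)=\frac1{\bar d_k}\int_{\tau_k}^{\tau_{k+1}}K(t-z)\,dt .
$$
As a moving average of a unimodal function, $\tilde K$ is unimodal. Also $\sup\tilde K\lesssim1$, by (C2) and the lower bound on $\bar d_k$. Replacing the integral by $\sum_l\tilde K(\tau_l)$ therefore costs $\lesssim1$, and it gives exactly $\kappa_k(\tau)$. This proves (14).

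**Step 3: the order statistics.** Below we take union bounds over $O(q^2)$ events in each row. Since $L\ge\log nq$, the constants can be chosen so that the total failure probability over all rows is at most $(nq)^{-2}$.

All $z_j$ lie in $\mathcal T$, except with probability $2qe^{-10L}$. Write $z_j=\tau(s_j)$. The count $\#\{j:s_j\le s\}$ is a sum of independent indicators, with mean within $L+1$ of $s$ and variance at most $m(s)$. Bernstein's inequality gives
$$
\big|\#\{j:s_j\le s\}-s\big|\lesssim1+\sqrt{m(s)}
$$
at all integers $s\in[-L,q+L+1]$. Apply this at the two integers surrounding $s_{(k)}$. Since $m$ is 1-Lipschitz, it follows that $|s_{(k)}-k|\lesssim\sqrt{m_k}$.

If this bound is at most $m_k/2$, then $\tau'\le L/m$ gives $|z_{(k)}-\tau_k|\lesssim m_k^{-1/2}$. Otherwise $m_k\lesssim1$, and the same conclusion follows from the length of $\mathcal T$.

**Step 4: the noise.** Put $\chi_j=\bar\mu(z_j)-\mu_j$, so that $\epsilon_j=g(z_j)+\chi_j$. Put $\zeta_j=\sum_{i'\ne i}Q_{ii'}\epsilon_{i'j}$. Then
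$$
\xi_k=\zeta_{(k)}+Q_{ii}\Big[\chi_{(k)}+\big(g(z_{(k)})-g(\tau_k)\big)+\big(g(\tau_k)-\kappa_{k-1}(\tau)+\kappa_k(\tau)\big)\Big].
$$
We bound the norm $\|\cdot\|_*$ of each of the four terms.

The variables $\zeta_j$ are independent of row $i$. Given its ordering, their sum over an interval $I$ of ranks is a linear combination of independent noise variables, with squared coefficients summing to at most $|I|$. Log-concave laws have exponential tails, so Bernstein's inequality bounds all these sums by $\lesssim\sqrt{|I|}$.

For the second term, divide the range of $s$ into its $N$ unit cells. Each has expected count $q/N\in[1/4,1]$. With the required probability, every cell contains $\lesssim1$ of the $s_j$, and every run of empty cells has length $\lesssim1$. An interval $I$ of ranks therefore coincides, up to $\lesssim1$ points, with the contents of a run of $\lesssim|I|$ cells.

For any fixed run $R$, the definition of $\bar\mu$ gives $\sum_j\mathbb E[\chi_j\mathbf 1(s_j\in R)]=0$. The summands are independent and bounded by $2L$, and their variances sum to at most $4L^2|R|$. Bernstein's inequality bounds the sums over all runs by $\lesssim\sqrt{|R|}$. Hence the second term has norm $\lesssim1$.

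The third term has Euclidean norm $\lesssim1$, by Step 3 and the bound on $g'$. Every interval sum of the fourth term is $\lesssim1$, by (14). Thus $\|\xi\|_*\lesssim1$. ∎

## References

1. M. Kharratzadeh and M. Coates. Semi-parametric order-based generalized multivariate regression. arXiv:1602.06276, 2016.
2. A. K. Han. Non-parametric analysis of a generalized regression model. *J. Econometrics* 35, 1987.
3. J. Yan and H. I. Yoo. Semiparametric estimation of the random utility model with rank-ordered choice data. *J. Econometrics* 211, 2019.
4. N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. Wainwright. When is it better to compare than to score? arXiv:1406.6618, 2014.
5. B. M. Bolstad, R. A. Irizarry, M. Åstrand and T. P. Speed. A comparison of normalization methods for high density oligonucleotide array data based on variance and bias. *Bioinformatics* 19, 2003.
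6. W. Huber, A. von Heydebreck, H. Sültmann, A. Poustka and M. Vingron. Variance stabilization applied to microarray data calibration and to the quantification of differential expression. *Bioinformatics* 18, 2002.
7. Q. Lyu and X. Fu. Provable subspace identification under post-nonlinear mixtures. *NeurIPS*, 2022. arXiv:2210.07532.
8. J. Freyberger. Non-parametric panel data models with interactive fixed effects. *Rev. Econ. Stud.* 85, 2018.
9. C. Genest and L.-P. Rivest. Statistical inference procedures for bivariate Archimedean copulas. *J. Amer. Statist. Assoc.* 88, 1993.
10. A. N. Pettitt. Inference for the linear model using a likelihood based on ranks. *J. Roy. Statist. Soc. B* 44, 1982.
11. P. Hoff and S. Basu. Extended rank regression for all ordinal data. arXiv:2607.25006, 2026.
12. J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.
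13. J. B. Kruskal. Analysis of factorial experiments by estimating monotone transformations of the data. *J. Roy. Statist. Soc. B* 27, 1965.
14. G. E. P. Box and D. R. Cox. An analysis of transformations. *J. Roy. Statist. Soc. B* 26, 1964.
15. R. C. H. Cheng and N. A. K. Amin. Estimating parameters in continuous univariate distributions with a shifted origin. *J. Roy. Statist. Soc. B* 45, 1983.
16. R. Zamir and M. Feder. A generalization of the entropy power inequality with applications. *IEEE Trans. Inform. Theory* 39, 1993.
17. I. W. McKeague and B. Levin. Convergence of empirical distributions in an interpretation of quantum mechanics. *Ann. Appl. Probab.* 26, 2016.
18. B. Arras and C. Houdré. *On Stein's Method for Infinitely Divisible Laws with Finite First Moment*. Springer, 2019.
19. A. Juditsky and A. Nemirovski. Signal recovery by stochastic optimization. *Autom. Remote Control* 80, 2019.
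20. K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
21. F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
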